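# Optimal Rates of Mutual Information Bounds for Transductive Binary Classification and Their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information bounds hold for every learner, so one may hope that they prove the optimal excess risk for any hypothesis class once the learner is well designed. We study this question for transductive binary classification with $m$ training points and at least $m$ test points. For arbitrary labels, we construct a learner whose bound is controlled by a new entropy integral, in which the $L^1$ norm of Dudley's integral is replaced by an $L^{4/3}$ norm. We prove a lower bound for all learners that matches it on every partition class and holds even for the evaluated conditional mutual information of the whole sample. In the worst case over classes with metric entropy $O(t^{-\rho})$, the best provable rate is $m^{-1/2}$ for $\rho<1/2$, $m^{-1/2}(\log m)^{3/4}$ for $\rho=1/2$, and $m^{-2/(3+2\rho)}$ for $\rho>1/2$. The last rate is polynomially slower than the minimax rate. With equal training and test sizes, every class of minimax excess risk $r$ admits an information bound of order $r^{4/5}$, and this exponent is optimal. For realizable labels, conditional mutual information loses at most a factor of four on every class. We give applications to semi-supervised learning and graph learning.

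## 1 Introduction

Information-theoretic generalization theory bounds the difference between test and training error by the information that a learner reveals about its sample [23, 28, 24]. These bounds depend on the learner and need no uniform convergence. A basic question is whether they can serve as a general method for proving optimal learning guarantees [12].

Tang and Liu [26] developed this theory for transductive learning, where a fixed pool of examples is split at random and the learner sees all features. They bound the generalization gap by the mutual information between the split and the hypothesis, and by a conditional version based on transductive supersamples. They leave matching lower bounds as an open direction.

A learner whose bound is loose says little about the method, since another learner may be equally accurate and reveal much less. We therefore ask: *for a given class, what is the smallest excess risk that a mutual information bound can prove for any learner?* Transduction is a particularly favorable setting for the method. The learner can use the geometry of the whole pool, and only its predictions need to be counted. This removes the known obstructions caused by infinite domains [6] and high-dimensional parameters [19, 4].

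We show that an obstruction remains when labels are noisy, and we determine its size. For example, monotone labelings of a square grid can be learned with excess risk $O(m^{-1/2}\log m)$. A union bound over one cover proves $m^{-1/3}$. The best rate provable by mutual information, over all learners, is $m^{-2/5}$.

Our results concern binary labels, the zero-one loss, expected risk, and a test set at least as large as the training set. The main contributions are as follows.

- We give a proper learner whose information bound is an $L^{4/3}$ entropy integral (Theorem 1). We also prove a lower bound for all learners on classes that shatter disjoint blocks (Theorem 2). Together they determine the optimal worst-case rate under polynomial entropy, with a phase transition at exponent $1/2$ (Corollary 1).
- For equal training and test sizes, we show that the worst possible loss relative to the minimax excess risk $r$ is from $r$ to $r^{4/5}$ (Theorem 3).
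- For realizable labels, we show that every learner can be replaced by a proper interpolating learner whose conditional information bound is at most four times the original risk. For VC dimension $d$, four $d$ bits suffice (Theorem 4).

## 2 Related Work

**Expressiveness of Information Bounds.** Steinke and Zakynthinou [24] introduced conditional mutual information (CMI) and its evaluated version, and asked whether VC classes can be learned with CMI $O(d)$. Haghifam et al. [12] refuted this for proper consistent inductive learners. Hanneke and Wang [14] obtained evaluated CMI $O(d)$ in the realizable case with an improper majority vote, and their construction applies to general base learners. For a known marginal, sequences of covers give information $O(d\log m)$ [6, 22]. We treat noisy labels and general metric entropy.

**Limitations of Information Bounds.** Haghifam et al. [13] show that several information measures fail for gradient descent. Livni [19] and Attias et al. [4] prove lower bounds for all learners in convex optimization, where the information is carried by a parameter vector. Like them, we use the fingerprinting identity from differential privacy [8, 18]. We apply it to the predictions of an unrestricted classifier and optimize over blocks of different sizes.

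**Chaining and Transductive Complexity.** Chaining [7] has been combined with PAC-Bayes [5] and with mutual information [2], giving bounds with one information term per scale. We keep a single information term and optimize the learner. Our learner applies the exponential mechanism [20] along a tree and is related to the multilevel Gibbs distributions of Asadi and Abbe [1]. Complexity bounds and realizable minimax lower bounds for transduction appear in [9, 27]. To our knowledge, the $L^{4/3}$ integral and the resulting optimal rates are new.

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. We write $\mathrm{D_{KL}}$ for the Kullback–Leibler divergence and $I$ for mutual information. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

For $h,h'\in\{\pm1\}^n$, let $d(h,h')$ be the fraction of coordinates on which they differ. For a nonempty class $\mathcal H\subseteq\{\pm1\}^n$, let $N(t)$ be the smallest size of a subset of $\mathcal H$ that has an element within distance $t$ of each $h\in\mathcal H$.

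### 3.2 Transductive Learning

The pool is $[n]$, where $n=m+u$ and $1\le m\le u$ throughout. It has a fixed unknown labeling $y\in\{\pm1\}^n$. A uniform random permutation $Z$ of $[n]$ determines the training set $S=\{Z_1,\dots,Z_m\}$.

A learner receives $(S,y_S)$ and draws predictions $W\in\{\pm1\}^n$ from a distribution $Q_S$. It may use $\mathcal H$ and all features, including a graph on the pool. It is *proper* if $W\in\mathcal H$ always. The training, test and pool errors are $R_m$, $R_u$ and $R$, and $L^*=\min_{h\in\mathcal H}R(h)$.

Put $\bar S=\{Z_{m+1},\dots,Z_{2m}\}$ and $T=S\cup\bar S$. Let $\widetilde Z$ be the sequence of unordered pairs $\{Z_i,Z_{m+i}\}$, and let $U_i\in\{\pm1\}$ record which member of pair $i$ is used for training. Then $U$ is uniform and independent of $\widetilde Z$. For $m=u$, this is the transductive supersample of [26]. The evaluated CMI and the CMI satisfy
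$$
I_e\triangleq I(W_T;U\mid\widetilde Z)\ \le\ I_c\triangleq I(W;U\mid \widetilde Z)\ \le\ I(Z;W).
$$
Replacing predictions by model parameters can only increase these quantities. Since $u\ge m$, Theorem 1 of [26] implies
$$
\mathbb E R_u(W)\le \mathbb E R_m(W)+2\sqrt{I(Z;W)/m}. \tag{1}
$$
To prove an excess risk bound with (1), one shows that the learner has small excess training error and a small information term.

**Definition 1.** With infima over all learners and suprema over $y\in\{\pm1\}^n$, define
$$
\begin{aligned}
\mathfrak M(\mathcal H)&=\inf\sup_y\ \big(\mathbb ER_u(W)-L^*\big),\\
\mathfrak B(\mathcal H)&=\inf\sup_y\ \Big[\big(\mathbb ER_m(W)-L^*\big)_++\sqrt{I(Z;W)/m}\Big],\\
\mathfrak B_e(\mathcal H)&=\inf\sup_y\ \Big[\big(\mathbb ER_u(W)-L^*\big)_++\sqrt{I_e/m}\Big].
\end{aligned}
$$

Here $\mathfrak M$ is the minimax excess risk and $\mathfrak B$ is the best rate provable in this way. The quantity $\mathfrak B_e$ asks only for a small test error and a small evaluated CMI. By (1),
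$$
\mathfrak M\le\mathfrak B_e\le3\mathfrak B .
$$
We prove upper bounds for $\mathfrak B$ and lower bounds for $\mathfrak B_e$. Where they match, all three information measures give the same rate.

## 4 Optimal Rates of Information Bounds for Transductive Learning

### 4.1 Establishing Upper Bounds by an Entropy Integral

For $\alpha\in(0,1]$, define
$$
\Phi(\alpha)=\int_\alpha^1\Big(\frac{\log N(t)}{t}\Big)^{2/3}\,\mathrm dt .
$$

**Theorem 1.** *Suppose that $0<\alpha<1/4$ and $8\Phi(\alpha)^3\le m^2\alpha^3$. There is a proper learner such that, for every labeling $y$,*
$$
\mathbb ER_m(W)\le L^*+8\alpha,\qquad I(Z;W)\le\frac{96\,\Phi(\alpha)^3}{m\alpha^2}. \tag{2}
$$
*Consequently, every class satisfies*
$$
\mathfrak B(\mathcal H)\le18\inf_{0<\alpha\le1}\Big\{\alpha+\frac{\Phi(\alpha)^{3/4}}{\sqrt m}\Big\}. \tag{3}
$$

For comparison, classical chaining gives
$$
\mathfrak M(\mathcal H)\lesssim\inf_{0<\alpha\le1}\Big\{\alpha+\frac1{\sqrt m}\int_\alpha^1\sqrt{\frac{\log N(t)}t}\,\mathrm dt\Big\}, \tag{4}
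$$
as recalled in Appendix B. Both expressions involve the function $\sqrt{\log N(t)/t}$ on $[\alpha,1]$. Chaining uses its $L^1$ norm, whereas (3) uses its $L^{4/3}$ norm.

The learner descends a tree of increasingly fine covers. At scale $t$, it makes a random choice at inverse temperature $\beta$. This costs $\log N(t)/\beta$ in training error and $O(\beta^2t/m)$ in information. The information costs add across scales, and optimizing the temperatures produces the exponent $2/3$ in $\Phi$.

### 4.2 Establishing Lower Bounds for All Learners

**Definition 2.** The class $\mathcal H$ *shatters* disjoint nonempty blocks $B_1,\dots,B_D\subseteq[n]$ around $h^0$ if flipping $h^0$ on any subfamily of the blocks gives a member of $\mathcal H$. The masses $p_j=|B_j|/n$ are listed in nonincreasing order, and
$$
\Psi(p)=\min_{0\le k\le D}\Big\{\sum_{j>k}p_j+\frac1{\sqrt m}\Big(\sum_{j\le k}p_j^{1/3}\Big)^{3/4}\Big\}.
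$$

**Theorem 2.** *Suppose that $\mathcal H$ shatters blocks of masses $p$ around $h^0$. Fix $\tau\in(0,1]^D$ and $\eta\in[0,1/2]$. Draw independent $\theta_j\sim\mathrm{Unif}[-\tau_j,\tau_j]$. Given $\theta$, draw independent labels $Y_x$ such that $Y_xh^0_x$ has mean $\theta_j$ on $B_j$ and mean $1-2\eta$ outside the blocks. Let $\bar I$ be the average of $I_e$ over $Y$. Then every learner satisfies*
$$
\mathbb E\big[R_u(W)-L^*\big]\ \ge\ \frac14\sum_jp_j\tau_j-\sqrt{\frac{\bar I}{m}\sum_j\big(10m^2p_j^3\tau_j^4+4p_j\tau_j^2\big)}. \tag{5}
$$
*Consequently, $\mathfrak B_e(\mathcal H)\ge\Psi(p)/40$.*

For $D$ equal blocks of total mass $v$, the expression defining $\Psi$ is concave in $k$. Its minimum is therefore at an endpoint:
$$
\Psi(p)=\min\big\{v,\ v^{1/4}\sqrt{D/m}\big\}. \tag{6}
$$
These blocks can be learned with error $O(\sqrt{vD/m})$. The loss arises because (1) charges the information revealed about a small region as though it affected the whole pool.

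Theorem 2 also addresses some natural refinements of (1).

- The noise rate $\eta$ is arbitrary. The risk can thus be kept of constant order, where small-loss refinements do not improve the order $\sqrt{I/m}$.
- Any prior $P$ independent of the split satisfies $\mathbb E\,\mathrm{D_{KL}}(Q_S\|P)\ge I(Z;W)$, even if it depends on all labels. The expected PAC-Bayesian complexity therefore obeys the same lower bound.
- For equal blocks of small total mass, lowering the training error below $L^*$ does not remove the loss (Appendix C).

The theorem does not cover sums of per-example or per-scale information terms, or bounds evaluated on held-out labels.

**Corollary 1.** *Fix $\rho>0$, and for $m\ge2$ put*
$$
\psi_\rho(m)=\begin{cases}m^{-1/2},&\rho<1/2,\\ m^{-1/2}(\log m)^{3/4},&\rho=1/2,\\ m^{-2/(3+2\rho)},&\rho>1/2.\end{cases}
$$
*If $\log N(t)\le at^{-\rho}$ for all $t\in(0,1]$, then $\mathfrak B(\mathcal H)\le C_{a,\rho}\,\psi_\rho(m)$. Conversely, there is $a=a(\rho)$ such that, for all sufficiently large $m$ and every $u\ge m$, some class with this entropy bound has $\mathfrak B_e(\mathcal H)\ge c_\rho\,\psi_\rho(m)$.*

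The table compares this rate with (4). A union bound over a single cover gives $m^{-1/(2+\rho)}$, which is slower than both.

| Entropy exponent | Optimal information bound | Upper bound on minimax risk |
|---|---|---|
| $\rho<1/2$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $\rho=1/2$ | $m^{-1/2}(\log m)^{3/4}$ | $m^{-1/2}$ |
| $1/2<\rho<1$ | $m^{-2/(3+2\rho)}$ | $m^{-1/2}$ |
| $\rho=1$ | $m^{-2/5}$ | $m^{-1/2}\log m$ |
| $\rho>1$ | $m^{-2/(3+2\rho)}$ | $m^{-1/(1+\rho)}$ |

Thus a single information term recovers the chaining rate for all classes of exponent $\rho$ exactly when $\rho<1/2$. This threshold lies strictly below the classical threshold $\rho=1$ for the rate $m^{-1/2}$.

### 4.3 Connection with the Minimax Risk

The next result makes no assumption on the entropy.

**Theorem 3.** *Let $m=u$. Every class satisfies*
$$
\tfrac13\,\mathfrak M(\mathcal H)\le\mathfrak B(\mathcal H)\lesssim\mathfrak M(\mathcal H)^{4/5}.
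$$
*For every $r\in[m^{-5/6},1]$, some class has $\mathfrak M(\mathcal H)\lesssim r$ and $\mathfrak B_e(\mathcal H)\gtrsim r^{4/5}$.*

For balanced splits, small minimax risk can therefore always be proved by mutual information at the same sample size. The price is a polynomial loss, and $4/5$ is its exact worst-case exponent.

### 4.4 Tight Bounds for Realizable Labels

When $y\in\mathcal H$, a learner can interpolate the training labels, and the appropriate bound is linear in the information [24]. In this case the loss is only a constant, for each class and each target.

**Theorem 4.** *Let $W_0$ be the output of any learner. There is a proper randomized learner that, for every $y\in\mathcal H$, has zero training error and satisfies*
$$
\mathbb ER_u(W)\le\frac{I_c}{m\log2}\le2\,\mathbb ER_u(W)\le4\,\mathbb ER_u(W_0). \tag{7}
$$
*In particular, every class of VC dimension $d$ has such a learner with $I_c\le4d\log2$ for all $y\in\mathcal H$.*

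The learner is a limit of posterior samplers whose priors depend only on the pool. The factor of two for posterior sampling goes back to [15], and Asilis et al. [3] use such learners with a known marginal. The information estimate adapts the argument of [12] for stable compression.

Access to the pool is essential. For some VC classes, no proper consistent inductive learner has CMI bounded by a function of $d$ [12]. Theorem 4 does not settle the inductive question for improper learners.

## 5 Applications

### 5.1 Semi-supervised Learning

Consider $m$ independent labeled examples whose feature distribution $\mu$ is known, as it would be with unlimited unlabeled data. Measure distances and block masses by $\mu$. Replace test and pool errors by population risk, and take suprema over conditional label distributions. Replace $I(Z;W)$ by the information between the sample and the output, and $I_e$ by the evaluated CMI of [24].

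**Proposition 1.** *Theorems 1 and 2 hold in this setting, with $\bar I$ averaged over $\theta$. For monotone classifiers on $[0,1]^2$ with uniform $\mu$, we have $\mathfrak B_e\asymp\mathfrak B\asymp m^{-2/5}$.*

An ordinary inductive learner is a special case. Hence every inductive learner for this class has, under some label distribution, excess risk $\gtrsim m^{-2/5}$ or evaluated CMI $\gtrsim m^{1/5}$.

### 5.2 Transductive Graph Learning

A *partition class* consists of all labelings that are constant on the cells of a given partition. On a fixed graph, sufficiently expressive message-passing networks of a given depth realize the partition class of the corresponding Weisfeiler–Leman colors [21]. For these classes our bounds match on every instance.

**Proposition 2.** *For every partition class with cell masses $p$,*
$$
\mathfrak B_e(\mathcal H)\asymp\mathfrak B(\mathcal H)\asymp\inf_{0<\alpha\le 1}\Big\{\alpha+\frac{\Phi(\alpha)^{3/4}}{\sqrt m}\Big\}\asymp\Psi(p).
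$$

The best worst-case information bound for competing with these networks can thus be computed, up to constants, from the sizes of the color classes. The next example concerns labelings with a short boundary.

**Proposition 3.** *Let the pool be the grid $[L]^2$, and let $\mathcal H$ consist of the labelings that are nondecreasing in both coordinates. Then*
$$
\mathfrak B_e(\mathcal H)\asymp\mathfrak B(\mathcal H)\asymp m^{-2/5},\qquad \mathfrak M(\mathcal H)\lesssim m^{-1/2}\log(2m).
$$

## 6 Conclusion

We optimized whole-sample information bounds over all learners for transductive binary classification. With realizable labels, conditional information captures the optimal risk up to a constant. With arbitrary labels, an $L^{4/3}$ entropy integral gives the optimal rate for partition classes and for the worst class under polynomial entropy. Our general upper and lower bounds need not match on every class, and a characterization for all classes remains open. We also make no claim of computational efficiency.

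## References

[1] A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.

[2] A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[3] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.

[4] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

[5] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[6] R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff. Learners that use little information. *ALT*, 2018.

[7] R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 2nd edition, 2014.

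[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[9] R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *COLT*, 2007.

[10] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

[11] F. Gao and J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Annals of Applied Probability*, 2003.

[12] M. Haghifam, G. K. Dziugaite, S. Moran, and D. M. Roy. Towards a unified information-theoretic framework for generalization. *NeurIPS*, 2021.

[13] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, and G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023.

[14] S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

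[15] D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[16] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[18] G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[19] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.

[20] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[21] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

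[22] I. Nachum and A. Yehudayoff. Average-case information complexity of learning. *ALT*, 2019.

[23] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[24] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[25] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2nd edition, 2021.

[26] H. Tang and Y. Liu. Information-theoretic generalization bounds for transductive learning and its applications. *JMLR*, 2024. arXiv:2311.04561.

[27] I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.

[28] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A Notations and Lemmas

A *random swap* draws $x$ uniformly from $S$ and, independently, $x'$ uniformly from its complement, and sets $S'=(S\setminus\{x\})\cup\{x'\}$. The triples $(S,x,x')$ and $(S',x',x)$ have the same law.

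We use two standard facts. First, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [17]. Second, choosing among $M$ scores $v_i$ with probabilities proportional to $e^{-\beta v_i}$ gives expected score at most $\min_iv_i+(\log M)/\beta$.

**Lemma 1** ([28]). *Let $U$ be uniform on $\{\pm1\}^m$ and jointly distributed with $V$. If $\sum_ic_i(v)^2\le\sigma^2$ for all $v$, then $\mathbb E\sum_iU_ic_i(V)\le\sqrt{2\sigma^2I(V;U)}$.*

**Lemma 2** (Sudakov minoration for Bernoulli processes [25]). *If $h_1,\dots,h_M\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, and $\xi$ is uniform on $\{\pm1\}^n$, then $\mathbb E\max_i\langle\xi,h_i\rangle\gtrsim\min\{a\sqrt{\log M},a^2\}$.*

The next lemma is a form of the entropy inequality in [11]. See [10] for a related bound under independent sampling.

**Lemma 3.** *Every learner satisfies $I(Z;W)\le m\,\mathbb E\,\mathrm{D_{KL}}(Q_S\|Q_{S'})$, where $S'$ is a random swap of $S$.*

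*Proof.* By the chain rule, $I(Z;W)=\sum_{t\le m}I(Z_t;W\mid Z_{<t})$. Fix $t$. Obtain $Z^*$ from $Z$ by exchanging position $t$ with an independent uniform position $j\in\{t,\dots,n\}$, and let $S^*$ be its training set. Given $Z_{<t}$, the permutation $Z^*$ has the same law as $Z$ and is independent of $Z_t$. Hence
$$
P_{W\mid Z_{\le t}}=\mathbb E[Q_S\mid Z_{\le t}],\qquad P_{W\mid Z_{<t}}=\mathbb E[Q_{S^*}\mid Z_{\le t}].
$$
Joint convexity gives $I(Z_t;W\mid Z_{<t})\le\mathbb E\,\mathrm{D_{KL}}(Q_S\|Q_{S^*})$. If $j\le m$, then $S^*=S$. Conditionally on $j>m$, the set $S^*$ is a random swap of $S$. ∎

## B Proof of Theorem 1

**The tree.** Put $\varepsilon=4\alpha$ and choose $K\ge1$ with $2^{-K}\le\varepsilon<2^{1-K}$. For $0\le k\le K$, the nodes at level $k$ are the elements of a smallest $2^{-k}$-cover of $\mathcal H$. Write $e_k=\log N(2^{-k})$.

Level $0$ has one node. Attach each node at level $k\ge1$ to a nearest node at level $k-1$, and remove nodes with no descendant at level $K$. A leaf $h$ below a node $g$ at level $k-1$ satisfies
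$$
d(h,g)\le\sum_{j\ge k}2^{1-j}=2^{2-k}. \tag{8}
$$

**The temperatures.** Define
$$
A=\sum_{k=1}^K(2^{-k}e_k^2)^{1/3},\qquad \beta_k=\frac A\varepsilon(2^ke_k)^{1/3}.
$$
Comparing the $k$th term of $A$ with the integral over $[2^{-k-1},2^{-k}]$ gives $A\le2\Phi(\alpha)$. A level with $e_k=0$ involves no choice, and there we read $e_k/\beta_k$ as $0$. Then
$$
\sum_k\frac{e_k}{\beta_k}\le\varepsilon,\qquad\sum_k2^{-k}\beta_k^2=\frac{A^3}{\varepsilon^2}. \tag{9}
$$
By Cauchy–Schwarz and the assumption,
$$
\sum_k\beta_k\le\sqrt{\frac{2^{K+1}A^3}{\varepsilon^2}}\le\sqrt{\frac{\Phi(\alpha)^3}{2\alpha^3}}\le\frac m4. \tag{10}
$$
In particular, $e_K\le\varepsilon\beta_K\le m2^{-K-1}$.

**The learner.** Write $R_S(h)$ for the error of $h$ on $S$. For a node $g$, let $h_S(g)$ be a leaf below $g$ that minimizes $R_S$, with fixed tie-breaking. Put $V_S(g)=R_S(h_S(g))$.

Starting from the root $G_0$, choose $G_k$ among the children $g$ of $G_{k-1}$ with probability proportional to $e^{-\beta_kV_S(g)}$. Output $W=G_K$.

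**Training error.** The smallest score of a child equals the score of its parent. Each step therefore increases the expected score by at most $e_k/\beta_k$. Some fixed leaf has pool error at most $L^*+\varepsilon$, so $\mathbb EV_S(G_0)\le L^*+\varepsilon$. By (9), $\mathbb ER_m(W)\le L^*+2\varepsilon$.

**Information.** Take a random swap, and draw the path $G$ using $S$, independently of $(x,x')$ given $S$. Define
$$
\Delta_k=\big[V_{S'}(G_k)-R_{S'}(G_{k-1})\big]-\big[V_S(G_k)-R_S(G_{k-1})\big].
$$
Then $|\Delta_k|\le2/m$ and $|\beta_k\Delta_k|\le1/2$.

Let $q$ and $q'$ be the laws of the child of a given parent under $S$ and $S'$. Subtracting a common number from all scores does not affect these laws, so $q'\propto qe^{-\beta_k\Delta_k}$. Thus
$$
\mathrm{D_{KL}}(q\|q')=\beta_k\mathbb E_q\Delta_k+\log\mathbb E_qe^{-\beta_k\Delta_k}\le\beta_k^2\,\mathbb E_q\Delta_k^2,
$$
where we used $\log z\le z-1$ and $e^{-z}-1+z\le z^2$ for $|z|\le1$. The chain rule along the path and Lemma 3 give
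$$
I(Z;W)\le\frac4m\sum_k\beta_k^2\,\mathbb P(\Delta_k\ne0). \tag{11}
$$

Let $F_k$ be the event that $h_S(G_k)$ differs from $G_{k-1}$ at $x$ or $x'$. Define $F_k'$ in the same way with $h_{S'}(G_k)$. Outside $F_k$, using $h_S(G_k)$ as a candidate for $S'$ shows that $\Delta_k\le0$. Similarly, $\Delta_k\ge0$ outside $F'_k$.

Every score changes by at most $1/m$ under the swap. By (10), the probability of any path changes by a factor of at most $\exp(2\sum_k\beta_k/m)<2$. The symmetry of the swap now gives $\mathbb P(F_k')\le2\mathbb P(F_k)$. Hence
$$
\mathbb P(\Delta_k\ne0)\le3\,\mathbb P(F_k).
$$

It remains to bound $\mathbb P(F_k)$. By (8), the probability of a disagreement at $x'$ is at most $(n/u)2^{2-k}\le8\cdot2^{-k}$.

For a leaf $h$, let $X_h$ count the points of $S$ where $h$ differs from its ancestor at level $k-1$. Hoeffding's comparison gives $\mathbb Ee^{X_h}\le\exp((e-1)m2^{2-k})$. Therefore
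$$
\mathbb E\max_hX_h\le e_K+(e-1)m2^{2-k}\le8m2^{-k}.
$$
The probability of a disagreement at $x$ is thus also at most $8\cdot2^{-k}$. So $\mathbb P(F_k)\le16\cdot2^{-k}$, and (9) and (11) yield
$$
I(Z;W)\le\frac{192A^3}{m\varepsilon^2}\le\frac{96\,\Phi(\alpha)^3}{m\alpha^2}.
$$

**Proof of (3).** Given $\alpha_0\in(0,1]$, put $\alpha=\alpha_0+\Phi(\alpha_0)^{3/4}/\sqrt m$. If $\alpha>1/8$, a constant learner gives $\mathfrak B\le1\le18\alpha$. Otherwise $\Phi(\alpha)^3\le m^2\alpha^4\le m^2\alpha^3/8$. Then (2) gives $\mathfrak B\le(8+\sqrt{96})\alpha\le18\alpha$. ∎

**The classical bound (4).** It suffices to consider $\alpha<1/4$. Let $W$ minimize the training error over the leaves of the same tree. Since $R_u-R_m=(n/u)(R-R_m)$,
$$
\mathbb ER_u(W)-L^*\le2^{-K}+2\,\mathbb E\max_{h\text{ leaf}}(R-R_m)(h).
$$
Telescope along the tree and apply Bernstein's maximal inequality at each level. The last expectation is at most a constant times
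$$
\sum_{k\le K}\Big(\sqrt{2^{-k}e_k/m}+e_k/m\Big).
$$
The second summand is at most the first whenever $e_k\le m2^{-k}$. If this condition first fails at level $k$, stop the tree at level $k-1$. Its approximation error is then $2^{1-k}\le2\sqrt{2^{-k}e_k/m}$. Comparing the sum with the integral proves (4).

## C Proof of Theorem 2

Multiplying labels and predictions by $h^0$, we may assume $h^0\equiv1$. Let $p_0$ be the mass outside the blocks. Put $\theta(x)=\theta_j$ on $B_j$ and $\theta(x)=0$ elsewhere.

**Reduction to a correlation.** The class contains the hypothesis that equals $\operatorname{sign}\theta_j$ on each $B_j$ and $1$ elsewhere. Since $\mathbb E|\theta_j|=\tau_j/2$,
$$
\mathbb EL^*\le\eta p_0+\frac12\sum_jp_j-\frac14\sum_jp_j\tau_j.
$$
The expected test error equals the expected error on $\bar S$. Given $(\theta,Z)$, the labels on $\bar S$ are independent of $W$. Hence
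$$
\mathbb E[R_u(W)-L^*]\ge\frac14\sum_jp_j\tau_j-\frac{\Gamma}{2m},\qquad\Gamma\triangleq\mathbb E\sum_{x\in\bar S}\theta(x)W_x. \tag{12}
$$

**The fingerprinting identity.** Define
$$
M_j=|T\cap B_j|,\qquad w_j=\sum_{x\in T\cap B_j}W_x,\qquad\lambda_j=\frac{\tau_j^2-\theta_j^2}{1-\theta_j^2}\in[0,\tau_j^2].
$$
Fix $Z$ and the other coordinates of $\theta$. The function $g(\theta_j)=\mathbb E[w_j\mid\theta,Z]$ is a polynomial. Differentiating the likelihood of the training labels gives
$$
g'(\theta_j)=\mathbb E\Big[w_j\sum_{x\in S\cap B_j}\frac{Y_x-\theta_j}{1-\theta_j^2}\ \Big|\ \theta,Z\Big].
$$
Integration by parts on $[-\tau_j,\tau_j]$ gives $\mathbb E[(\tau_j^2-\theta_j^2)g'(\theta_j)]=2\mathbb E[\theta_jg(\theta_j)]$. Therefore
$$
\mathbb E[\theta_jw_j]=\frac12\,\mathbb E\Big[\lambda_jw_j\sum_{x\in S\cap B_j}(Y_x-\theta_j)\Big]. \tag{13}
$$
The right side vanishes if $S$ is replaced by $\bar S$.

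For $x\in T\cap B_j$, set
$$
a_x=\tfrac14\lambda_jw_j(Y_x-\theta_j)-\tfrac12\theta_jW_x,
$$
and set $a_x=0$ outside the blocks. Apply (13) and the identity $\sum_{\bar S}=\frac12\sum_T-\frac12(\sum_S-\sum_{\bar S})$ to obtain
$$
\Gamma=\mathbb E\Big[\sum_{x\in S}a_x-\sum_{x\in\bar S}a_x\Big]. \tag{14}
$$

**Bounding the correlation by information.** Condition on $(\widetilde Z,Y,\theta)$. The selectors $U$ remain uniform, and each $a_x$ is a function of $W_T$ alone. The sum in (14) has the form $\sum_iU_ic_i(W_T)$, where $c_i$ is the difference of the two values of $a$ in pair $i$. Since $|a_x|\le(\tau_j^2M_j+\tau_j)/2$ on $B_j$,
$$
\sum_ic_i^2\le2\sum_{x\in T}a_x^2\le\sigma^2\triangleq\sum_j\big(\tau_j^4M_j^3+\tau_j^2M_j\big).
$$
The quantity $\sigma^2$ depends only on $\widetilde Z$, and $I(W_T;U\mid\widetilde Z,Y,\theta)=\bar I$. Lemma 1 and Cauchy–Schwarz give $\Gamma\le\sqrt{2\bar I\,\mathbb E\sigma^2}$.

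Each $M_j$ is hypergeometric with mean $\nu=2mp_j$. Its factorial moments give
$$
\mathbb EM_j^3\le\nu^3+3\nu^2+\nu\le\tfrac52(\nu^3+\nu).
$$
Thus $\mathbb E\sigma^2\le\sum_j(20m^3p_j^3\tau_j^4+7mp_j\tau_j^2)$. Substitution into (12) proves (5).

**Choosing the biases.** Suppose a learner attains the value $b$ in the definition of $\mathfrak B_e$. Its excess test risk is at most $b$, and $\bar I\le mb^2$. If $\sum_jp_j^3\tau_j^4\le m^{-2}$, then (5) gives $b\ge\frac14\sum_jp_j\tau_j-4b$. Therefore
$$
b\ge V/20,\qquad V\triangleq\sum_jp_j\tau_j.
$$
If $\sum_jp_j^3\le m^{-2}$, take every $\tau_j=1$. Then $V\ge\Psi(p)$.

Otherwise take $\tau_j=\min\{1,(q/p_j)^{2/3}\}$, and choose $q>0$ by continuity so that $\sum_jp_j^3\tau_j^4=m^{-2}$. Put $v=\sum_{p_j\le q}p_j$ and $\Lambda=\sum_{p_j>q}p_j^{1/3}$. Then
$$
V=v+q^{2/3}\Lambda,\qquad m^{-2}\le q^2v+q^{8/3}\Lambda=q^2V.
$$
It follows that $\Lambda^{3/4}m^{-1/2}\le(Vq^{-2/3})^{3/4}(q^2V)^{1/4}=V$. Hence $\Psi(p)\le v+V\le2V$, and $b\ge\Psi(p)/40$. ∎

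**Remark on the positive part.** Consider a valid bound $\mathbb ER_u\le\mathbb ER_m+\kappa\sqrt{I/m}$, where $\kappa\ge1/2$ and $I$ is any of our three information measures. Suppose that its right side is at most $L^*+b$ for all $y$.

Assume that $\mathcal H$ shatters $D\ge36mv^{3/2}$ equal blocks of total mass $v\le1/512$. Take $\eta=0$ and every $\tau_j=1$. Then $L^*\le v/2$, so $\sqrt{I_e/m}\le2b+v$. Inequality (5) gives $b\ge v/4-(2b+v)/8$, and hence $b\ge v/10$. In this regime, the lower bound of order $v$ holds even when training error below $L^*$ receives full credit.

## D Proof of Corollary 1

Constants in this section may depend on $a$ and $\rho$. In the three cases, $\Phi(\alpha)$ is at most a constant times $1$, $\log(1/\alpha)$ and $\alpha^{(1-2\rho)/3}$, respectively. Apply (3) with $\alpha=m^{-1/2}$ in the first two cases and $\alpha=m^{-2/(3+2\rho)}$ in the third.

For the converse, put $s=1+1/\rho$ and $c=(\sum_{j\ge1}j^{-s})^{-1}$. Take the partition class whose $j$th cell has $\lfloor cnj^{-s}\rfloor$ points for $j\ge2$. Discard empty cells and put the remaining points in the first cell. The cells after the $k$th have total mass $\lesssim k^{-1/\rho}$, so $\log N(t)\lesssim t^{-\rho}$.

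Also, $p_j\ge cj^{-s}/2$ for $j\le(cn)^{1/s}$. The two terms defining $\Psi$ are monotone in opposite directions. For any integer $k\ge1$ with $2k\le(cn)^{1/s}$, we therefore have
$$
\Psi(p)\gtrsim\min\Big\{k^{-1/\rho},\ m^{-1/2}\Big(\sum_{j\le k}j^{-s/3}\Big)^{3/4}\Big\}.
$$
In the three cases choose $k=1$, $k=\lceil m^{1/8}\rceil$ and $k=\lceil m^{2\rho/(3+2\rho)}\rceil$. Each choice is admissible for large $m$ and gives $\Psi(p)\gtrsim\psi_\rho(m)$. Theorem 2 completes the proof. ∎

## E Proof of Theorem 3

The first inequality was noted after Definition 1. Write $r=\mathfrak M(\mathcal H)$. Under uniformly random labels $\xi$, every learner has expected test error $1/2$. Therefore
$$
r\ge\frac1{2n}\,\mathbb E\max_{h\in\mathcal H}\langle\xi,h\rangle.
$$
A maximal $t$-separated subset of $\mathcal H$ has at least $N(t)$ elements, at Euclidean distances at least $2\sqrt{tn}$. Since $n=2m$, Lemma 2 gives
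$$
r\gtrsim\min\Big\{\sqrt{t\log N(t)/m},\ t\Big\}.
$$
If $r=0$, then $\mathcal H$ is a singleton and $\mathfrak B=0$. Otherwise there is an absolute constant $C$ such that $\log N(t)\le Cmr^2/t$ for all $t\ge Cr$.

Take $\alpha=Cr^{4/5}\ge Cr$. The claim is trivial if $\alpha>1$. Otherwise $\Phi(\alpha)\lesssim(mr^2)^{2/3}\alpha^{-1/3}$, and (3) yields
$$
\mathfrak B\lesssim\alpha+r\alpha^{-1/4}\lesssim r^{4/5}.
$$

For tightness, fix $r\in[m^{-5/6},1]$. Take $D=\lfloor mr^{6/5}\rfloor$ disjoint blocks of $\lfloor r^{-2/5}\rfloor$ points each. Their total mass is $v\asymp r^{4/5}$. Let $\mathcal H$ consist of all labelings that are constant on each block and equal to $1$ elsewhere.

We have $\log N(t)\le D$ for $t<v$ and $N(t)=1$ for $t\ge v$. So (4) gives $\mathfrak M\lesssim\sqrt{vD/m}\lesssim r$. Theorem 2 and (6) give $\mathfrak B_e\gtrsim r^{4/5}$. ∎

## F Proof of Theorem 4

For a prior $P$ with full support on $\mathcal H$, let $Q_S$ be $P$ conditioned on agreement with $y_S$. This learner is proper and interpolates every $y\in\mathcal H$.

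**Information and risk.** Given $(W,\widetilde Z)$, each pair containing an error reveals its selector. The expected number of such pairs is $m\mathbb ER_u(W)$. Hence $I_c\ge m\log2\cdot\mathbb ER_u(W)$.

For the reverse inequality, independence of the selectors gives
$$
I_c\le\sum_iI(W;U_i\mid U_{-i},\widetilde Z).
$$
A fair bit that selects between two distributions carries information at most $\log2$ times their total variation distance. Thus $I_c\le m\log2\cdot\mathbb E\,\mathrm{TV}(Q_S,Q_{S'})$ for a random swap.

Conditioning $Q_S$ on correctness at $x'$ gives the same distribution as conditioning $Q_{S'}$ on correctness at $x$. By the triangle inequality,
$$
\mathrm{TV}(Q_S,Q_{S'})\le Q_S(W_{x'}\ne y_{x'})+Q_{S'}(W_x\ne y_x).
$$
Each term has expectation $\mathbb ER_u(W)$. This proves the first two inequalities of (7) for every such prior.

**Choosing the prior.** Put $f_y(P)=\mathbb ER_u(W)-2\mathbb ER_u(W_0)$ for the target $y$. Suppose $y\sim P$. Given the training data, $y$ and $W$ have the same law and are independent of $W_0$. The triangle inequality for disagreement on the test set therefore gives
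$$
\sum_yP(y)f_y(P)\le0.
$$

Fix $\gamma\in(0,1)$. For a distribution $\pi$ on $\mathcal H$, put $P_\pi=(1-\gamma)\pi+\gamma\,\mathrm{Unif}(\mathcal H)$. The functions $f_y(P_\pi)$ are continuous in $\pi$. By Kakutani's fixed point theorem, some $\pi$ is supported on the maximizers of $y\mapsto f_y(P_\pi)$. Since $f_y\ge-2$, this choice satisfies
$$
\max_yf_y(P_\pi)\le\frac{2\gamma}{1-\gamma}.
$$
Let $\gamma\to0$ along a subsequence on which the learners converge. All spaces are finite, so risk and information are continuous in the learner. The limit is proper, interpolates and satisfies (7).

Finally, on any $m+1$ points, the one-inclusion predictor makes at most $d$ leave-one-out errors for every realizable labeling [16]. Applying it to each test point gives $\mathbb ER_u(W_0)\le d/(m+1)$. Hence $I_c\le4d\log2$. ∎

## G Proofs of Propositions 1–3

**Proposition 1.** In Appendix B, let the swap replace a uniformly chosen training example by an independent one. This swap is symmetric. Lemma 3 holds by the same proof, with position $t$ resampled. The counts $X_h$ are now binomial, and the probability of disagreement at the new point is at most $2^{2-k}$. All estimates in the proof of Theorem 1 remain valid.

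In Appendix C, index the sums by the $2m$ positions of an independent supersample, whose labels are independent given the features and $\theta$. To derive (13), condition on the features and selectors. To apply Lemma 1, condition on $\theta$ and the labeled supersample. The counts $M_j$ are binomial and obey the same moment bounds. This proves Theorem 2 in the new setting.

The claim for monotone classifiers follows from the proof of Proposition 3 below, using squares of side exactly $1/k$. ∎

**Proposition 2.** A partition class shatters its cells. By Theorems 1 and 2, it suffices to show that the infimum in (3) is $\lesssim\Psi(p)$.

Fix $k$, and put $v=\sum_{j>k}p_j$ and $\Lambda=\sum_{j\le k}p_j^{1/3}$. For integers $a\ge0$, define
$$
q_a=\sum_{2^a\le j<2^{a+1},\ j\le k}p_j,\qquad t_a=2\sum_{b\ge a}q_b.
$$
Suppose $t\ge2v$. If $t\ge t_0$, then $N(t)=1$. If $t\ge t_{a+1}$, specifying the labels of at most the first $2^{a+1}-1$ cells gives a $t$-cover, so $\log N(t)\le2^{a+1}$. For $\alpha\in(0,1]$ with $\alpha\ge2v$, it follows that
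$$
\Phi(\alpha)\lesssim\sum_a2^{2a/3}t_a^{1/3}\lesssim\sum_b2^{2b/3}q_b^{1/3}\le\sum_{b:\,2^b\le k}2^bp_{2^b}^{1/3}\le2\Lambda.
$$
The second step uses subadditivity of the cube root. The last two use that $p$ is nonincreasing.

Take $\alpha=\min(2v,1)$, or let $\alpha\to0$ if $v=0$. The infimum is then $\lesssim v+\Lambda^{3/4}/\sqrt m$. Minimizing over $k$ completes the proof. ∎

**Proposition 3.** Identify a labeling with its positive set, which is an upper set of the grid. For $k\le L$, divide each axis into at most $k$ intervals of length at most $2L/k$. Approximate an upper set by the union of the tiles that it contains.

This union is an upper set, and there are at most $\binom{2k}k\le4^k$ possibilities for it. Each of the at most $2k-1$ increasing diagonals of tiles contains at most one partly covered tile. The approximation error is therefore at most $8/k$. Since also $|\mathcal H|\le4^L$, we have $\log N(t)\lesssim1/t$ for all $t\in(0,1]$. Now (3) and (4) give both upper bounds.

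For the lower bound, place $k$ disjoint squares of side $\lfloor L/k\rfloor$ along the antidiagonal. Points in different squares are incomparable. Let $h^0$ be positive exactly at the points that lie outside the squares and above some point of a square in the coordinatewise order. Adding any subfamily of the squares to this set gives an upper set.

The class thus shatters $k$ equal blocks of total mass between $1/(4k)$ and $1/k$. Take $k=\lceil m^{2/5}\rceil\le L$. Theorem 2 and (6) give
$$
\mathfrak B_e\gtrsim\min\{k^{-1},\,k^{1/4}m^{-1/2}\}\asymp m^{-2/5}.\qquad∎
$$
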